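# Capacity of a Signal-Free Intersection with Random Turns and the Throughput Lost to a Finite Control Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much throughput is lost when the coordinator of a signal-free intersection knows the turns of only the $k$ vehicles per approach that fit in its control zone. The model has four backlogged single-lane approaches, independent random turns, and the merging zone safety constraints of Zhang and Cassandras, with integer timing parameters that satisfy mild inequalities. Vehicle dynamics are not otherwise modeled. We characterize the capacity region over all crossing sequences and show that batch sequencing attains it up to a relative error $O(\sqrt{\log k/k})$. We then consider a major approach and the minor approach on its right, each carrying all three turns. If the major approach gives up a small fraction $\varepsilon$ of its saturation flow, the capacity of the minor approach rises by an amount of order $\sqrt\varepsilon$. A control zone of order $1/\varepsilon$ vehicles is necessary and sufficient to collect any fixed proper fraction of this gain. The worst-case loss in minor capacity is of order $k^{-1/2}$, up to a factor $\sqrt{\log k}$. In particular, no finite control zone attains the whole capacity region.

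## I. Introduction

A main argument for replacing traffic lights with the coordination of Connected Automated Vehicles (CAVs) is that the same intersection can then carry more traffic. In the framework of [1], [2], CAVs report to a coordinator when they enter a *Control Zone* (CZ) and then cross a *Merging Zone* (MZ) in a designated sequence. Zhang and Cassandras [1] derived the safety conditions this sequence must satisfy when turns are allowed. They used the First-In-First-Out (FIFO) sequence and proposed resequencing [3] as a future way to raise throughput. This leaves two questions: how much traffic can the best sequence carry, and how long must the CZ be to find it?

For a given finite set of CAVs, an optimal sequence can be computed by dynamic programming [4]. Long-run performance has been analyzed for two conflicting flows without turns, through batching [5] and polling [6]. Classical capacity formulas treat fixed disciplines such as priority [7] or FIFO [8]. When turns share a lane, a CAV that must wait blocks those behind it, as in an input-queued switch [9]. Each sequencing decision then changes which CAVs meet at the MZ later. To our knowledge, the dependence of the optimal throughput on the length of the CZ has not been determined in this setting.

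The contribution of this paper is to answer both questions for backlogged single-lane approaches with independent turns, under the MZ constraints of [1] and Assumptions 1 and 2 below. First, we characterize the capacity region (Theorem 1). Second, let $M_k(\varepsilon)$ be the largest flow on a minor approach when the major approach on its left keeps a fraction $1-\varepsilon$ of its saturation flow and $k$ turns per approach are known. Theorem 2 shows that $M_\infty(\varepsilon)-M_\infty(0)$ has order $\sqrt\varepsilon$ for small $\varepsilon$. With finite $k$, the gain is at most of order $\varepsilon\sqrt k$, up to a logarithm. Third, Theorem 3 gives
$$
\frac{c}{\sqrt k}\le\sup_{0\le\varepsilon\le1}\big[M_\infty(\varepsilon)-M_k(\varepsilon)\big]\le C\sqrt{\frac{\log (k+2)}{k}} .
$$
The lower bound applies to every sequencing rule. It is caused by the turns: with one movement per approach, $k$ has no effect on capacity in this model. The slow decay also contrasts with stochastic online batching, where the loss decays exponentially in the lookahead [10].

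Several ideas in the proofs come from elsewhere. Cutting an optimal path into blocks and applying concentration follows Alexander's analysis of longest common subsequences [11]. Square-root behavior near a boundary is known for tandem queues and last-passage percolation [12], [13], and coalescing walks with a limited number of jumps are studied in [14]. Those models have independent randomness at each lattice point, whereas here each turn is reused in every alignment of two queues. We handle this with a harmonic coordinate, a device from random walks in random environments [15].

Section II describes the model and its capacity region. Section III decomposes the interaction of two approaches and estimates the value of delaying one of them. Section IV proves the main bounds, and Section V gives an example.

## II. The Intersection Model

### A. Turns and Merging Zone Safety Constraints

Traffic keeps to the right, and there is no overtaking. Each of the four approaches has one lane and an infinite queue. We call approach 1 (from the south) *major* and approach 2 (from the east) *minor*. Each CAV turns left ($\mathsf L$), goes through ($\mathsf T$), or turns right ($\mathsf R$).

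As in [1], a CAV with turn $d$ needs time $\Delta_d$ to cross the MZ and time $\Delta^\delta_d$ to cover the safe distance $\delta$ inside it. The exit headway is $h=\delta/v^f$, where $v^f$ is the common exit speed. We write $\Delta_v,\Delta_v^\delta$ for the values of CAV $v$. In terms of MZ exit times, the terminal conditions of [1] require $t^f_w-t^f_v\ge s(v,w)$ whenever $v$ precedes $w$ in the crossing sequence, where
$$
s(v,w)=\begin{cases}
h, & \text{same exit lane},\\
\max\{0,\ \Delta^\delta_v+\Delta_w-\Delta_v\}, & \text{same approach, different exit lanes},\\
\Delta_w, & \text{crossing paths},\\
0, & \text{no conflict}.
\end{cases}\tag{1}
$$
These cases are the sets $\mathcal E,\mathcal S,\mathcal L,\mathcal O$ of [1]. Between approaches 1 and 2 they are as follows.

| | minor $\mathsf L$ | minor $\mathsf T$ | minor $\mathsf R$ |
|---|---|---|---|
| major $\mathsf L$ | crossing | same exit | no conflict |
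| major $\mathsf T$ | crossing | crossing | same exit |
| major $\mathsf R$ | no conflict | no conflict | no conflict |

**Assumption 1.** Time is measured in clock ticks, and $h,\Delta_d^\delta,\Delta_d$ are positive integers with $h\le\Delta^\delta_d\le\Delta_d$ and $\Delta_{\mathsf R}\le\Delta_{\mathsf T}$.

**Assumption 2.** All turns are independent, with a fixed distribution on each approach. On approaches 1 and 2, each of the three turns has positive probability.

Let $\bar s=\max_d\Delta_d$. Then $0\le s(v,w)\le\Delta_w\le\bar s$. Since $h\ge1$, at most three CAVs of one approach exit at the same tick. Throughout, $c$ and $C$ are positive constants that depend only on the timing parameters and turn probabilities, and they may change from line to line.

### B. Sequencing Policies

**Definition 1.** A *$k$-policy* repeatedly selects an approach and appends its first remaining CAV to the crossing sequence, at the earliest nonnegative exit time allowed by (1). The selection may depend on the past, on independent randomization, and on the turns of the first $k$ remaining CAVs of each approach. For $k=\infty$, all turns are known.

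Let $N_a(t)$ count the CAVs of approach $a$ that exit by time $t$. The *capacity region* $\Lambda_k$ is the closure of the set of $\lambda\in\mathbb R^4_+$ for which some $k$-policy has $\liminf_{t\to\infty}\mathbb E N_a(t)/t\ge\lambda_a$ for every $a$. It is compact, and it is convex because a policy can be drawn at random at time zero.

**Remark 1.** Suppose that at most $k$ CAVs per approach fit between the CZ entry and the MZ exit, and that turns are disclosed at the CZ entry. The exit order produced by any coordinator obeying (1) is then that of a $k$-policy. External arrival times independent of the turns act as randomization, and limits on speed and acceleration only postpone exits. Our upper bounds on throughput therefore hold with arrivals and dynamics included. Our achievability results concern crossing schedules only.

### C. The Capacity Region

For $n\in\mathbb Z_+^4$, consider the first $n_a$ CAVs of each approach $a$. Let $T(n)$ be the least possible time between their first and last exits. For $|n|=\sum_an_a=k$, dynamic programming computes $T(n)$ in $O(k^4)$ steps. Its state consists of the four counts and the time since the last exit of each movement, truncated at $\bar s$.

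Let $P_k$ be the set of nonnegative vectors dominated by a convex combination of the points $n/(\mathbb ET(n)+\bar s)$ with $|n|=k$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $k\ge2$,*
$$
P_k\subseteq\Lambda_k\subseteq\Lambda_\infty\subseteq\Big(1+C\sqrt{\log k/k}\Big)P_k .
$$

*Proof.* A $k$-policy can serve successive batches of composition $n$, each in its optimal order, with at most $\bar s$ ticks between batches. The law of large numbers and convexity give the first inclusion. The second is immediate.

For the third, take $y\ge0$ with $y\cdot\lambda\le1$ on $P_k$. Then $y\cdot n\le\mathbb ET(n)+\bar s$ whenever $|n|=k$. Cut any crossing sequence into groups of $k$ CAVs with compositions $n^1,n^2,\dots$, and let $T_b$ be the optimal span of group $b$.

For fixed $n^1,\dots,n^B$, the sum $\sum_{b\le B}T_b$ is a function of $Bk$ independent turns. Changing one turn changes it by at most $2\bar s$, since we may add $\bar s$ ticks on each side of that CAV. McDiarmid's inequality [16] gives
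$$
\mathbb P\Big(\sum_{b\le B}T_b\le\sum_{b\le B}\mathbb ET(n^b)-Bx\Big)\le\exp\Big(-\frac{Bx^2}{2k\bar s^2}\Big).
$$
There are at most $(k+1)^{3B}$ choices of compositions. Set $x=\bar s\sqrt{8k\log(k+1)}$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $B$.

If $B$ groups have exited by time $t$, then $t\ge\sum_{b\le B}T_b$ and $B\le12(t+1)/k$. Hence
$$
\limsup_{t\to\infty}\frac{y\cdot N(t)}{t}\le1+\frac{12(x+\bar s)}{k}.
$$
The ratios are bounded, so the inequality also holds in expectation. Since $P_k$ is the intersection of $\mathbb R^4_+$ with the half-spaces $y\cdot\lambda\le1$, the result follows. ∎

## III. Analysis of Two Conflicting Approaches

### A. Problem Decomposition

In this section only approaches 1 and 2 are served. We call a major through CAV a *separator*.

**Lemma 1.** *If $z$ is a separator, then $s(v,w)\le s(v,z)+s(z,w)$ for all CAVs $v,w$ of approaches 1 and 2.*

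*Proof.* If $v$ or $w$ is a separator, one term on the right equals the left side. Otherwise there are three cases.

(1) $w$ is a minor $\mathsf L$ or $\mathsf T$. Then $s(z,w)=\Delta_w\ge s(v,w)$.

(2) $w$ is a minor $\mathsf R$. If $v$ is a minor $\mathsf L$ or $\mathsf T$, then $s(v,z)=\Delta_{\mathsf T}\ge\Delta_{\mathsf R}\ge s(v,w)$. For all other $v$, we have $s(v,w)\le h=s(z,w)$.

(3) $w$ is a major $\mathsf L$ or $\mathsf R$, so $s(z,w)\ge\Delta^\delta_{\mathsf T}+\Delta_w-\Delta_{\mathsf T}$. If $v$ is a minor $\mathsf R$, then $s(v,w)=0$. If $v$ is a minor $\mathsf L$ or $\mathsf T$, the right side is at least $\Delta_w$. If $v$ is major, the right side is nonnegative and at least $\Delta^\delta_v+\Delta^\delta_{\mathsf T}+\Delta_w-\Delta_v$. This covers both possible values of $s(v,w)$. ∎

Thus, constraints that reach across a separator are redundant. We place a fictitious separator at time zero, which changes exit times by at most $\bar s$. The $u$th *cycle* $\omega_u$ is the word of major turns after separator $u-1$, up to and including separator $u$. The cycles are i.i.d., and their lengths $|\omega_u|$ are geometric.

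Let $\tau(\omega)\le\bar s|\omega|$ be the least time between the two separators of $\omega$ when no minor CAV is served. Any additional time is the *delay* of the cycle. Set
$$
\nu=1/\mathbb E\tau(\omega),\qquad\lambda_1^*=\nu\,\mathbb E|\omega| .
$$
Then $\lambda_1^*$ is the saturation flow of the major approach.

Let $Y=(Y_1,Y_2,\dots)$ be the minor turns. The number of minor CAVs already served is called the *position*. For an integer $e\ge0$, let $\varphi^e_\omega(j)$ be the largest $m\ge j$ such that minor CAVs $j+1,\dots,m$ can be served during $\omega$ with delay at most $e$. We abbreviate $\varphi_u^e=\varphi^e_{\omega_u}$.

**Lemma 2.** *These maps have the following properties.*

*(a) $\varphi^e_\omega(j)$ is nondecreasing in $j$ and $e$, and $\varphi^e_\omega(j)\le j+C_1|\omega|+3e$ for a constant $C_1\ge1$. Whether $\varphi^e_\omega(j)\ge m$ depends on $Y$ only through $Y_{j+1},\dots,Y_m$.*

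*(b) $\varphi^{e+1}_\omega\big(\varphi^{e'}_{\omega'}(j)\big)\le\varphi^{e+e'}_{\omega'}(j)+C|\omega|$. In particular, $\varphi^{e+1}_\omega(j)\le\varphi^e_{\omega'}(j)+C|\omega|$.*

*(c) $\varphi_\omega^{(m+1)\bar s}(j)\ge\varphi^0_\omega(j)+m$.*

*(d) There is a cycle $\omega^\circ$ with $\varphi^0_{\omega^\circ}(j)\ge j+1$ for all $j$ and $Y$.*

*(e) For each $m$ there is a cycle $\omega^*$ such that $\varphi^0_{\omega^*}(j)=j$ if $Y_{j+1}=\mathsf L$, and $\varphi^0_{\omega^*}(j)\ge j+m$ if $Y_{j+1}=\dots=Y_{j+m}=\mathsf R$.*

*Proof.* (a) Deleting CAVs from a schedule preserves (1), and at most three minor CAVs exit per tick.

(b) All but $C|\omega|$ of the minor CAVs served in $\omega$ exit at most $e-2\bar s$ ticks after its opening separator. Move these CAVs, with the same spacing, to the end of $\omega'$, leaving $\bar s$ ticks before and after them. This lengthens $\omega'$ by at most $e$. For the second inequality, set $e'=0$ and use (a).

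(c) Insert $m$ more minor CAVs, $\bar s$ ticks apart, just before the closing separator.

(d) Take $\omega^\circ=\mathsf R^{2\bar s+1}\mathsf T$. It lasts at least $2\bar s$ ticks, and any minor CAV can exit at tick $\bar s$.

(e) Take $\omega^*=\mathsf L^{m+2}\mathsf T$. Its duration is the sum of the separations between consecutive major CAVs. A minor $\mathsf L$ placed between two of them, $v$ and $w$, forces a gap of at least $\Delta_{\mathsf L}+\Delta_w>s(v,w)$ and so causes delay. Minor right turns can exit at ticks $h,2h,\dots,mh$ without delay. ∎

Let $r_e(n)$ be the largest position reachable after $n$ cycles with total delay at most $e$. The initial position is zero unless stated otherwise. By monotonicity,
$$
r_e(n)=\max_{e_1+\dots+e_n=e}\varphi_n^{e_n}\circ\dots\circ\varphi_1^{e_1}(0).
$$
We write $\bar r_e(n)=\mathbb Er_e(n)$.

Suppose a position $J$ is built from these maps by composition, maxima and addition of nonnegative constants, with delays chosen independently of $Y$. By Lemma 2(a), $\min\{J,m\}$ depends only on the cycles used and $Y_1,\dots,Y_m$. Given those cycles and $Y_1,\dots,Y_{J+1}$, the later minor turns are therefore still i.i.d. We call them *fresh*.

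Restarting from $J+1$ gives the following *restart bound*. A further $\ell$ cycles with prescribed delay $e$ advance the position by at most one plus a variable whose conditional law is that of $r_e(\ell)$.

### B. A Harmonic Coordinate

We next measure position so that progress without delay has unit drift, even when all minor turns are known. Let $\mathbb E^Y$ and $\mathbb P^Y$ denote expectation and probability given $Y$.

**Lemma 3.** *There are constants $\mu>0$ and $\rho\in\mathbb N$ and a function $H$, depending on $Y$, such that almost surely $H(0)=0$, $H(j)/j\to1/\mu$, and for all $j$*
$$
0\le H(j+1)-H(j)\le C,\qquad H(j+\rho)-H(j)\ge\tfrac12,\qquad \mathbb E^YH(\varphi^0_\omega(j))=H(j)+1 .
$$

*Proof.* Let $f_n(j)$ be the expected number of cycles, given $Y$, needed to reach position $n$ or beyond from $j$ without delay. Put $g_n(Y)=f_n(0)-f_n(1)$, with $g_n=0$ for $n\le0$. Lemma 2(a),(d) gives $0\le g_n\le1/\mathbb P(\omega=\omega^\circ)$.

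Let $Y^{(i)}$ be $Y$ without its first $i$ terms, and let $\pi_i(Y)=\mathbb P^Y(\varphi^0_\omega(0)>i)\le C\exp(-ci)$. The identity $f_n(0)=1+\mathbb E^Yf_n(\varphi_\omega^0(0))$ becomes
$$
\sum_{i\ge0}\pi_i(Y)\,g_{n-i}(Y^{(i)})=1,\qquad n\ge1 .
$$
Hence the averages $N^{-1}\sum_{n=1}^Ng_n$ solve
$$
\sum_{i\ge0}\pi_i(Y)\,g(Y^{(i)})=1\tag{2}
$$
up to a uniform error $O(1/N)$. The left side of (2) is a bounded linear operator on $L^2$. A weak subsequential limit $g$ of the averages therefore solves (2) almost surely and satisfies $0\le g\le C$.

Set $H(j)=\sum_{i<j}g(Y^{(i)})$. The drift identity is (2) applied to $Y^{(j)}$. For a large constant $\rho$, the terms of (2) with $i\ge\rho$ sum to at most $1/2$, which gives the lower bound on increments. The ergodic theorem gives the limit, with $1/\mu=\mathbb Eg>0$. ∎

Since $H(r_0(n))-n$ is a martingale whose increments have bounded variance, $r_0(n)/n\to\mu$ almost surely. The minor flow that can be served without any delay is thus
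$$
\lambda_2^*=\nu\mu>0 .
$$
The restart bound and Fatou's lemma also give $\bar r_0(\ell)\ge\mu\ell-1$.

### C. The Value of Delay

The following concentration estimates are proved in the Appendix.

**Lemma 4.** *There is $\theta_0>0$ such that the following hold for $|\theta|\le\theta_0$, $n\ge1$ and $e\ge0$.*

*(a) For any initial position, and for $F=r_e(n)$ or $F=H(r_e(n))$,*
$$\mathbb E^Y\exp\big(\theta(F-\mathbb E^YF)\big)\le\exp(C\theta^2n).$$

*(b) $\mathbb E\exp\big(\theta(r_e(n)-\bar r_e(n))\big)\le\exp(C\theta^2(n+e))$, and $\big|\mathbb E[r_e(n)\mid Y_1]-\bar r_e(n)\big|\le C$.*

For an initial position $j$, define the gain $Z_e(n)=H(r_e(n))-H(j)-n$.

**Lemma 5.** *For every initial position and all $\ell,m\ge1$ and $e\ge0$,*
$$
\mathbb E^Y\exp\big(\theta_0Z_e(m\ell)/\sqrt\ell\big)\le\exp\big(C(e+m)\big).
$$

*Proof.* For each $i$, the process
$$
Q_i(n)=\sum_{u\le n}\big[H(\varphi^0_u(r_i(u-1)))-H(r_i(u-1))-1\big]
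$$
is a martingale given $Y$, with increments bounded by $C|\omega_u|$. We have $Z_0=Q_0$.

For $i\ge1$, the increments of $Z_i$ and $Q_i$ agree at step $u$ unless the optimum defining $r_i(u)$ spends a delay $e'\ge1$ in cycle $u$. In that case, Lemma 2(b) gives
$$
r_i(u)=\varphi^{e'}_u(r_{i-e'}(u-1))\le\varphi_u^{e'-1}(r_{i-e'}(u-1))+C|\omega_u|\le r_{i-1}(u)+C|\omega_u| .
$$
Considering the last such step before any given time, we obtain
$$
\max_{0\le u\le\ell}Z_i(u)\le\max_{0\le u\le\ell}Z_{i-1}(u)+C\max_{u\le\ell}|\omega_u|+2\max_{u\le\ell}|Q_i(u)| .
$$
The last two terms have mean at most $C\sqrt\ell$, by second moments and Doob's inequality. Hence $\mathbb E^YZ_e(\ell)\le C(e+1)\sqrt\ell$. With Lemma 4(a), this proves the case $m=1$.

For general $m$, there are at most $2^{e+m}$ ways to divide $e$ among $m$ blocks of $\ell$ cycles. For each division the one-block bounds multiply, because they hold for every initial position. Summing over divisions completes the proof. ∎

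Conversely, a bounded delay, placed with knowledge of the next $\ell$ cycles, is worth order $\sqrt\ell$ minor CAVs.

**Lemma 6.** *There is a constant $e_0$ such that $\bar r_{e_0}(\ell)\ge\mu\ell+c\sqrt\ell$ for all large $\ell$.*

*Proof.* Let the integer $A$ bound the advance under $\varphi^0_{\omega^\circ}$. Define $J_u=r_0(u)$, $J'_0=0$, and
$$
J'_u=\max\{\varphi^0_u(J'_{u-1}),\ J_u+A+\rho\}.
$$
By Lemma 2(c) and induction, $J'_u\le r_{e_0}(u)$ for $e_0=(A+\rho+1)\bar s$. Put
$$
G_u=H(J'_u)-H(J_u),\qquad \xi_u=H(\varphi_u^0(J'_{u-1}))-H(J_u)-G_{u-1}.
$$
Given $Y$, the $\xi_u$ are martingale differences bounded by $C|\omega_u|$. Moreover, $G_u\ge G_{u-1}+\xi_u\ge0$, and the first inequality is an equality unless $G_u\le C$. Therefore
$$
\mathbb EG_\ell^2\ge\sum_{u\le\ell}\mathbb E\xi_u^2,\qquad G_\ell\le C+2\max_{n\le\ell}\Big|\sum_{u\le n}\xi_u\Big|.
$$
By the Burkholder and Doob inequalities, the second bound gives $\mathbb EG_\ell^4\le C\ell^2$.

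We claim that $\mathbb E\xi_{u+2}^2\ge c$ for $u\ge1$. By Lemma 3, we can choose $m$ so that any advance of $m$ positions raises $H$ by at least $1/2$ more than any advance of fewer than $\rho$ positions. Take the corresponding $\omega^*$ from Lemma 2(e).

Condition on the first $u$ cycles and $Y_1,\dots,Y_{J'_u+1}$. With fixed positive probability, the next two cycles are $\omega^\circ$ and $\omega^*$. In that event $J_{u+1}+\rho\le J'_u$, so the conditioning determines whether $J_{u+2}\ge J_{u+1}+\rho$. Also $J'_u+1\le J'_{u+1}\le J'_u+A$. The next $m$ turns after position $J'_{u+1}$ are therefore among the first $A+m$ fresh turns. There are two cases.

(1) $J_{u+2}\ge J_{u+1}+\rho$. If those fresh turns are all $\mathsf L$, then $\varphi^0_{\omega^*}$ fixes $J'_{u+1}$, and $\xi_{u+2}\le-1/2$.

(2) $J_{u+2}<J_{u+1}+\rho$. If they are all $\mathsf R$, then $\xi_{u+2}\ge1/2$ by the choice of $m$.

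Both patterns have fixed positive probability, which proves the claim. Hölder's inequality now yields
$$
\mathbb EG_\ell\ge(\mathbb EG_\ell^2)^{3/2}(\mathbb EG^4_\ell)^{-1/2}\ge c\sqrt\ell .
$$
Since $J'_\ell-J_\ell\ge G_\ell/C$ and $\bar r_0(\ell)\ge\mu\ell-1$, the result follows. ∎

## IV. Capacity with a Finite Control Zone

For $0\le\varepsilon\le1$, the capacity of the minor approach is
$$
M_k(\varepsilon)=\max\{\lambda_2:\ \lambda\in\Lambda_k,\ \lambda_1\ge(1-\varepsilon)\lambda_1^*\}.
$$
This function is concave and nondecreasing in $\varepsilon$.

### A. From Cycles to Flows

*Block policies.* Fix $\ell\ge1$ and $e\ge0$ with $\ell+e\le c_0k$, where $c_0$ is a small constant. Consider the policy that treats $\ell$ cycles at a time. If $C_1\sum|\omega_u|+3e<k$ for these cycles, all relevant turns are visible, and it serves as many minor CAVs as a delay of $e$ allows. Otherwise it serves none during these cycles. This test uses only the first $k$ major turns.

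By a Chernoff bound, the second alternative costs at most $C\exp(-ck)$ minor CAVs per block in expectation. By freshness and Lemma 4(b), each block serves at least $\bar r_e(\ell)-C$ minor CAVs in conditional expectation. A block lasts at most $\sum\tau(\omega_u)+e$ ticks. The martingale strong law gives
$$
M_k\Big(\frac{\nu e}{\ell+\nu e}\Big)\ge\frac{\nu(\bar r_e(\ell)-C)}{\ell+\nu e}.\tag{3}
$$
For $k=\infty$, this holds for all $\ell$ and $e$. When $\ell=1$ and $e=0$, each cycle raises $H$ by at least $1-C\exp(-ck)$ in conditional mean. Hence
$$
M_k(0)\ge\lambda_2^*-C\exp(-ck).\tag{4}
$$

*Arbitrary policies.* Fix any policy and a time $t$. Keep the CAVs of approaches 1 and 2 that exit by time $t$, in the same order. Let all remaining major CAVs follow them, and assign earliest exit times after the fictitious separator. Let $e_u$ be the delay of cycle $u$ in this schedule, and let $e(t)=\sum_ue_u$. Let $n(t)\le t+2$ be the first cycle whose closing separator had not exited by time $t$ under the policy.

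The first $n(t)$ cycles end by time $t+\bar s+\bar s|\omega_{n(t)}|$, and later cycles have no delay. The strong law gives
$$
n(t)=\frac{\nu N_1(t)}{\lambda_1^*}+o(t),\qquad 0\le e(t)\le t-\frac{N_1(t)}{\lambda_1^*}+o(t),\qquad N_2(t)\le r_{e(t)}(n(t)).\tag{5}
$$
The errors are $o(t)$ both almost surely and in mean. In particular, $n(t)\le\nu t+o(t)$.

### B. The Square-Root Law

**Theorem 2.** *Under Assumptions 1 and 2, $M_\infty(0)=\lambda_2^*$, and there is $\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$,*
$$
c\sqrt\varepsilon\le M_\infty(\varepsilon)-\lambda_2^*\le C\sqrt\varepsilon .
$$
*For the same $\varepsilon$ and every finite $k\ge1$,*
$$
c\min\{\sqrt\varepsilon,\varepsilon\sqrt k\}-C\exp(-ck)\le M_k(\varepsilon)-\lambda_2^*\le C\min\Big\{\sqrt\varepsilon,\ \varepsilon\sqrt k\,\log\Big(2+\frac1{\varepsilon k}\Big)\Big\}.
$$
*The upper bounds hold for all $0<\varepsilon\le1$.*

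*Proof.* **Lower bounds.** Apply (3) and Lemma 6 with $e=e_0$ and $\ell=\lceil\nu e_0/\varepsilon\rceil$. For suitable constants $C_2$ and $\varepsilon_0$, this gives
$$
M_k(\varepsilon)\ge\lambda_2^*+c\sqrt\varepsilon,\qquad C_2/k\le\varepsilon\le\varepsilon_0,\tag{6}
$$
including the case $k=\infty$. For smaller $\varepsilon$, interpolate between (4) and (6) by concavity. The finitely many $k<C_2/\varepsilon_0$ are covered by enlarging $C$.

**Reduction of the upper bounds.** The bounds are continuous in $\varepsilon$, so it suffices to consider a policy achieving flows $\lambda$ with $\lambda_1\ge(1-\varepsilon)\lambda_1^*$. By (5), $\mathbb Ee(t)\le\varepsilon t+o(t)$. Define $J_0=0$ and $J_u=\varphi_u^{e_u}(J_{u-1})$.

Fix $\eta>0$, and let $n=(\nu+\eta)t+O(1)$ be a multiple of the block length used below. With probability tending to one, $n\ge n(t)$ and hence $N_2(t)\le J_n$. Since $H(j)/j\to1/\mu$, we get $\mathbb EN_2(t)\le\mu\,\mathbb EH(J_n)+o(t)$. Letting $t\to\infty$ and then $\eta\to0$, we see that an estimate
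$$
\mathbb E[H(J_n)-n]\le x\,\mathbb Ee(t)+yn\tag{7}
$$
implies $\lambda_2\le\lambda_2^*+\mu(x\varepsilon+\nu y)$.

**Case 1: Arbitrary $k$.** Fix $\ell$ and set $\theta=\theta_0/\sqrt\ell$. Let $x$ be a large constant multiple of $\sqrt\ell$. Summing Lemma 5 over $e$ gives
$$
\mathbb E\exp\Big(\theta\sup_{e\ge0}[Z_e(n)-xe]\Big)\le\exp(Cn/\ell).
$$
By Jensen's inequality, (7) holds with $y=C/\sqrt\ell$. Taking $\ell=\lceil1/\varepsilon\rceil$ gives the bound $C\sqrt\varepsilon$. With (4), it also gives $M_\infty(0)=\lambda_2^*$.

**Case 2: Finite $k$.** Condition on $Y$, on the turns of approaches 3 and 4, and on the randomization. Then $e_u$ and $J_u$ depend only on $\omega_1,\dots,\omega_{u+k}$. Divide the cycles into blocks of length $k$, and let $D_b$ be the delay in block $b$, with $D_0=0$.

Set $\hat J_1=0$. For $b\ge2$, let $\hat J_b$ be the position reached from $J_{(b-2)k}$ by traversing block $b-1$ without delay. Then $\hat J_b$ depends only on the first $b-1$ blocks. It is the true position at the start of block $b$ whenever $D_{b-1}=0$.

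Let $Z^b_e$ be the gain process started from $\hat J_b$ at the beginning of block $b$. Lemmas 4 and 5 apply to it, because its initial position is independent of the cycles it uses. For $x>0$, define
$$
U_b=Z^b_0(k),\qquad W_b=\sup_{e\ge1,\ 1\le m\le2e}\big(Z_e^b(mk)-xe\big)^+ .
$$
Note that $\mathbb EU_b=0$.

Call block $b$ *busy* if $D_{b-1}+D_b>0$. There are at most $2e(t)$ busy blocks. Over any other block, $H(J_u)-u$ changes by exactly $U_b$.

Consider a maximal run of busy blocks that starts at $b$ and has total delay $e$. It has $D_{b-1}=0$, so it starts from $\hat J_b$, and it contains at most $2e$ blocks. Over this run, $H(J_u)-u$ therefore increases by at most $xe+W_b$. Summing over all blocks gives
$$
H(J_n)-n-\sum_bU_b\le3x\,e(t)+\sum_b\big[W_b+(|U_b|-x)^+\big].
$$

Let $\theta=\theta_0/\sqrt k$ and use $z^+\le\exp(\theta z)/\theta$. Once $\theta x$ exceeds a constant $C_3$, Lemma 5 yields
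$$
\mathbb EW_b\le\frac1\theta\sum_{e\ge1}2e\exp(Ce-\theta xe)\le C\sqrt k\exp(-\theta x).
$$
Lemma 4(a) gives the same bound for $\mathbb E(|U_b|-x)^+$. Thus (7) holds with $3x$ in place of $x$ and $y=C\exp(-\theta x)/\sqrt k$. Choosing $\theta x=C_3+\log(2+1/(\varepsilon k))$ completes the proof. ∎

### C. The Throughput Loss

**Theorem 3.** *Under Assumptions 1 and 2, for all finite $k\ge1$ and $0\le\varepsilon\le1$,*
$$
M_\infty(\varepsilon)-M_k(\varepsilon)\le C\sqrt{\frac{\log(2+\varepsilon k)}{k}} .
$$
*Moreover, there is $\kappa>0$ such that $M_\infty(\kappa/k)-M_k(\kappa/k)\ge c/\sqrt k$ for every $k\ge1$.*

*Proof.* By Theorem 2, the loss at $\varepsilon=\kappa/k$ is at least $[c\sqrt\kappa-C\kappa\log(2+1/\kappa)]/\sqrt k$. A small $\kappa$ gives the second claim. For the first, let $\varepsilon_1$ be a sufficiently small constant and consider three cases.

**Case 1: $\varepsilon\le C_2/k$.** Theorem 2 and (4) bound the loss by $C\sqrt\varepsilon+C\exp(-ck)\le C/\sqrt k$.

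**Case 2: $\varepsilon\ge\varepsilon_1$.** Theorem 1 gives $(1-\beta)\Lambda_\infty\subseteq\Lambda_k$ with $\beta=C\sqrt{\log k/k}$. We may assume that $k$ is large, so that $\beta\le\varepsilon_1/2$. Then $M_k(\varepsilon)\ge(1-\beta)M_\infty(\varepsilon-\beta)$. The function $M_\infty$ is bounded, concave and nondecreasing, hence Lipschitz on $[\varepsilon_1/2,1]$. The loss is therefore at most $C\beta$.

**Case 3: $C_2/k<\varepsilon<\varepsilon_1$.** Take a supporting line of $M_k$ at $\varepsilon$, so that $M_k(\varepsilon')\le\alpha+q\varepsilon'$ for all $\varepsilon'$, with equality at $\varepsilon$. By (6) and Theorem 2, a large constant $K$ satisfies $M_k(K\varepsilon)-M_k(\varepsilon)\ge\sqrt\varepsilon$. Hence $q\ge1/(K\sqrt\varepsilon)$. Also $\alpha\ge M_k(0)\ge0$.

Set $p=\alpha+q$ and $\ell=\lfloor c_0k/2\rfloor$. Both are large when $\varepsilon_1$ is small. Define
$$
X_e=\bar r_e(\ell)+1-\alpha\ell/\nu-pe .
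$$
For $e\le\ell$, inequality (3) and the supporting line give $X_e\le C$.

For every $e$, inequality (3) with $k=\infty$ and Theorem 2 give
$$
\bar r_e(\ell)\le\mu\ell+C\big(1+e+\sqrt{e\ell}\big).
$$
By (4), $\mu\ell\le\alpha\ell/\nu+C$. Consequently $X_e\le C-pe/2$ for $e\ge e_*$, where $e_*$ is a constant multiple of $\ell/p^2$. In particular, $e_*\le\min\{\ell,C\varepsilon k\}$.

Let $\theta=\sqrt{\log(2+\varepsilon k)/k}$, which is at most $\theta_0$ because $k$ is large. Splitting the sum at $e_*$ and using $1/(\theta p)\le C\sqrt{\varepsilon k}$, we obtain
$$
\sum_{e\ge0}\exp\big(\theta X_e+C\theta^2(\ell+e)\big)\le\exp(C\theta^2k)\Big(e_*+1+\frac4{\theta p}\Big)\le\exp(C\theta^2k).
$$

Now prescribe a delay for each of $B$ blocks of $\ell$ cycles. Apply the restart bound and Lemma 4(b) to each block, and sum over all prescriptions. This gives
$$
\mathbb E\exp\Big(\theta\sup_{e\ge0}\big[r_e(B\ell)-\alpha B\ell/\nu-pe\big]\Big)\le\exp(C\theta^2kB).
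$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$
r_e(n)\le\alpha n/\nu+pe+C\theta n+O(1)
$$
for all $n$ and $e$. Here $n$ is rounded up to a multiple of $\ell$, and the random $O(1)$ term does not depend on $n$ or $e$. Substituting (5) shows that every policy satisfies
$$
N_2(t)\le\alpha t+q\big(t-N_1(t)/\lambda_1^*\big)+C\theta t+o(t).
$$
Since $N(t)/t$ is bounded, we may take expectations. We conclude that $M_\infty(\varepsilon)\le\alpha+q\varepsilon+C\theta=M_k(\varepsilon)+C\theta$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) For every finite $k$, $(1-c/k)\Lambda_\infty\not\subseteq\Lambda_k$.*

*(b) $\Lambda_\infty$ is not a polytope.*

*(c) Fix $0<\gamma<1$. As $\varepsilon\to0$, the least $k$ with $M_k(\varepsilon)-\lambda_2^*\ge\gamma\,[M_\infty(\varepsilon)-\lambda_2^*]$ is of order $1/\varepsilon$, with constants that also depend on $\gamma$.*

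*Proof.* (a) Let $\varepsilon=\kappa/k$, and multiply the point $((1-\varepsilon)\lambda_1^*,M_\infty(\varepsilon),0,0)$ by $1-\varepsilon$. The first coordinate is then at least $(1-2\varepsilon)\lambda_1^*$. The second is at least $\lambda_2^*+c\sqrt\varepsilon-C\varepsilon$, which exceeds $M_k(2\varepsilon)$ for small $\kappa$ by Theorem 2.

(b) Otherwise $M_\infty$ would be piecewise linear, contradicting Theorem 2.

(c) By Theorem 2, the fraction of the gain collected is at most $C\sqrt{\varepsilon k}\log(2+1/(\varepsilon k))$. By Theorems 2 and 3, it is at least $1-C\sqrt{\log(2+\varepsilon k)/(\varepsilon k)}$. ∎

## V. Example

The simulations in [1] use $\Delta_{\mathsf L},\Delta_{\mathsf T},\Delta_{\mathsf R}=5,3,3$ s and $h=1$ s. These values satisfy Assumption 1 for any $\Delta_d^\delta\in[h,\Delta_d]$ on the clock grid.

The mechanism is easiest to see when all timing parameters equal one and all turns are equally likely. Then $\lambda_1^*=1$. Without delay, a minor right turn can share a tick with two of the three major turns, and each other minor turn with one. The mean number of ticks per minor CAV is $\frac13\cdot\frac32+\frac23\cdot3=\frac52$, so $\lambda_2^*=2/5$.

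Suppose the minor queue begins with $\mathsf L\,\mathsf R^m\mathsf L\,\mathsf L$ and the major queue with $\mathsf L^m\mathsf T^j$. Without delay, no minor CAV crosses during this major word. One extra tick releases the first minor left turn, and the $m$ right turns then cross alongside the major left turns. One tick has thus created a lead of $m+1$ CAVs.

If the major queue continues with $\mathsf R^m$, this lead is preserved. If it continues with $\mathsf R\,\mathsf L^m$, the lead shrinks to one. Since $j$ is arbitrary, the value of the extra tick depends on turns arbitrarily far upstream. These particular patterns are exponentially rare, but Theorem 3 shows that the worst-case cost of unseen turns decays only as a power of $k$.

## VI. Conclusions and Future Work

For backlogged single-lane approaches with independent turns, under the MZ constraints of [1] and Assumptions 1 and 2, we have characterized the capacity region and shown that no finite CZ attains all of it. Near saturation of the major approach, the minor capacity follows a square-root law. Its worst-case loss is of order $k^{-1/2}$, up to a factor $\sqrt{\log k}$.

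Several questions remain open. Our lower bound on the loss occurs at $\varepsilon$ of order $1/k$, and we have not determined the rate at a fixed $\varepsilon$. When the loss is measured by scaling all four flows together, our bounds leave it between orders $1/k$ and $\sqrt{\log k/k}$. The constants have not been evaluated numerically. Finally, it remains to realize the block policies with the trajectory controllers of [1] and to determine their cost in energy and passenger comfort.

## Appendix: Proof of Lemma 4

(a) Fix $Y$ and $\omega_1,\dots,\omega_{u-1}$, where $u\le n$. Let $f(\omega)$ be the conditional mean of $F$ when $\omega_u=\omega$. We show that $f(\omega)\le f(\omega')+C|\omega|$ for all cycles $\omega,\omega'$.

Consider a cycle sequence with $\omega_u=\omega'$. Let $\sigma$ be the number of further cycles needed to see $\lceil C|\omega|\rceil$ copies of $\omega^\circ$, with $C$ from Lemma 2(b). Then $\mathbb E\sigma\le C|\omega|$.

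Form a second sequence by replacing cycles $u,\dots,u+\sigma$ with the single cycle $\omega$. Since $\sigma$ is a stopping time, this sequence has the law that defines $f(\omega)$. By Lemma 2(b),(d), the replaced cycles advance every position at least as far as $\omega$ does with the same delay. Thus $r_e(n)$ for the second sequence is at most $r_e(n+\sigma)$ for the first.

Lemma 2(b) also gives $r_e(i)\le r_e(i-1)+C|\omega_i|$ for $i\ge2$. Since $H$ is nondecreasing and Lipschitz, either choice of $F$ satisfies
$$
f(\omega)\le f(\omega')+C\,\mathbb E\sum_{i=n+1}^{n+\sigma}|\omega_i|.
$$
The event $\{n+\sigma\ge i\}$ is independent of $\omega_i$. The last expectation therefore equals $\mathbb E\sigma$ times the mean cycle length, which proves the claimed inequality.

The differences of the Doob martingale of $F$ are thus bounded in absolute value by $C|\omega_u|$. They have mean zero and exponential tails. Their conditional moment generating functions are at most $\exp(C\theta^2)$ for small $|\theta|$, and multiplying these bounds proves (a).

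(b) Fix the cycles and $Y_1,\dots,Y_{i-1}$. In a sequence with $Y_i=y'$, delete the turns from index $i$ up to, but not including, the next occurrence of $y$. The result has the law of a sequence with $Y_i=y$. The expected number of deleted turns is at most $C$, and each deletion lowers $r_e(n)$ by at most one.

The conditional means of $r_e(n)$ for different values of $Y_i$ therefore differ by at most $C$. Taking $i=1$ and averaging over the cycles gives the second assertion. These means coincide if $i>C_1\sum_{u\le n}|\omega_u|+3e$. Hence the Doob martingale of $\mathbb E^Yr_e(n)$ with respect to $Y_1,Y_2,\dots$ has differences bounded by
$$
c_i=C\,\mathbb P\Big(C_1\sum_{u\le n}|\omega_u|+3e\ge i\Big),\qquad\text{where}\quad\sum_ic_i^2\le C(n+e).
$$
Hoeffding's lemma gives $\mathbb E\exp\big(\theta(\mathbb E^Yr_e(n)-\bar r_e(n))\big)\le\exp(C\theta^2(n+e))$. Combining this with (a) proves (b). ∎
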